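# Global Optimization with Linear Lower Bounding Functions: Nearly Tight Bounds Relative to the Smallest Box Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chang proved that a univariate algorithm based on linear lower bounding functions (LLBF's) finds an $\epsilon$-global minimum in finitely many steps. We replace finiteness by a nearly optimal count of LLBF evaluations, in every fixed dimension $n$ and without differentiability. Let $G$ be a known bound on the slopes and $L=\log_2(2+G/\epsilon)$. Let $N$ be the least number of boxes covering the domain such that each of their sub-boxes can be discarded by one LLBF at tolerance $\epsilon/(7n)$. For $n=1$, $O(NL)$ evaluations suffice, and the factor $L$ is necessary. For $n\ge2$ and inclusion isotone LLBF's, a randomized algorithm that never errs uses $O(NL(\log N)^{n-2}(\log\log N)^{n+3})$ evaluations in expectation. A lower bound shows that the best possible ratio to $N$ is then $L^{n-1}$, up to powers of $\log L$. With one more factor $L$, the algorithm is deterministic and needs no isotonicity. Only evaluations are counted, not arithmetic.

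**Key words:** global optimization, linear lower bounding functions, covering methods, oracle complexity.

## 1. Introduction

Covering methods solve a global optimization problem by discarding regions on which a lower bound excludes any significant improvement. Wang and Chang [15] obtain such bounds from LLBF's, which are affine minorants that agree with the objective $f$ at a vertex of a box. Their main result [15, Theorem 4.1] concerns a continuously differentiable function of one variable. If the linear bounds of $f$ and $f'$ have bounded slopes, their algorithm finds an $\epsilon$-global minimum in finitely many steps. The method is extended to several variables in [16].

Step counts are known when the accuracy of the bounds is prescribed in advance. For Lipschitz bounds on an interval, Hansen, Jaumard and Lu [13] showed that Piyavskii's method is within a factor of about four of the best cover. In higher dimensions the cost was characterized by Bachoc, Cesari and Gerchinovitz [3], and Zhao [18] removed a remaining logarithm. Bounds of higher order are analyzed in [11, 12, 17]. These estimates do not reflect that an LLBF may be very accurate on some large or elongated boxes and poor on others.

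We therefore compare the number of evaluations with the size $N$ of the smallest box cover that the given LLBF's can discard. The closest work known to us concerns set intersection [10] and database joins [1]. On a grid of side $2^L$, a box splits into $O(L^n)$ dyadic boxes, and a point lies in $O(L^n)$ of them [1]. Testing all dyadic boxes through an uncovered point thus gives a cover after $O(NL^{2n})$ tests, provided the optimal value is known.

In this paper the optimal value is unknown, and an $\epsilon$-global minimizer must be found as well. For isotone LLBF's in fixed dimension, with $N$ taken at tolerance $\epsilon/(7n)$, we show that the best exponent of $L$ for randomized algorithms is $\max\{1,n-1\}$. The boxes in the competing cover may overlap and may have any position and shape.

Section 2 defines the model. Section 3 treats one variable and gives a bound of optimal order under the hypotheses of [15]. Section 4 contains the multivariate algorithm and the main theorem. Lower bounds are proved in Section 5, and Section 6 discusses the limits of the results.

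## 2. Linear Lower Bounding Functions and Removable Boxes

After scaling, the domain is $S=[0,1]^n$. Boxes are closed and axis-parallel, and may be degenerate. A sign vector $\sigma\in\{-,+\}^n$ selects a vertex $v$ of each box $B\subset S$. A *library* for $f$ assigns to each pair $(B,\sigma)$ an LLBF

$$l_{B,\sigma}(x)=f(v)+m^T(x-v),\qquad l_{B,\sigma}\le f\ \text{on } B,\qquad \|m\|_1\le G. \tag{2.1}$$

One request to the library is a *call*, and it reveals $f(v)$ as well. An *input* is a function together with a library. Applying (2.1) to the box spanned by $x$ and $y$ gives

$$|f(x)-f(y)|\le G\|x-y\|_\infty. \tag{2.2}$$

Write $f^*=\min_S f$, and let $\bar f$ be the least function value seen so far. A point $x$ is an *$\epsilon$-global minimizer* if $f(x)\le f^*+\epsilon$. An algorithm is *reliable* if, whenever it stops, it returns such a point, for every input and every outcome of its random choices.

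With $2^n$ calls we obtain the lower bound

$$\alpha(B)=\max_\sigma\min_{x\in B}l_{B,\sigma}(x).$$

A box $H$ is *$\epsilon$-removable* if $\alpha(B)\ge f^*-\epsilon$ for every box $B\subset H$. Let $N(\epsilon)$ be the least number of $\epsilon$-removable boxes that cover $S$. Boxes with sides at most $\epsilon/G$ are $\epsilon$-removable, so

$$N(\epsilon)\le\lceil G/\epsilon\rceil^n. \tag{2.3}$$

A library is *isotone* if $l_{D,\sigma}\ge l_{B,\sigma}$ on $D$ whenever $D\subset B$. An example is a library whose slopes are the appropriate endpoints of an inclusion isotone enclosure of the gradient. We assume isotonicity only where stated. It gives $N(\epsilon)$ a direct meaning.

**LEMMA 2.1.** *For an isotone library, $D\subset B$ implies $\alpha(D)\ge\alpha(B)$. A box $H$ is $\epsilon$-removable if and only if some $l_{B,\sigma}$ with $B\supset H$ is at least $f^*-\epsilon$ on $H$.*

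*Proof.* The first claim follows from the definitions. If $l_{B,\sigma}\ge f^*-\epsilon$ on $H$, then $l_{D,\sigma}\ge f^*-\epsilon$ on every $D\subset H$. For the converse take $B=H$. ∎

A covering method discards a box when an LLBF is at least $\bar f-\epsilon$ on it. With an isotone library, every such method must therefore discard at least $N(\epsilon)$ boxes, even if it knows the input in advance.

Throughout, $L=\log_2(2+G/\epsilon)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$, and logarithms inside these symbols are read as at least 1.

## 3. A Univariate Algorithm

Let $n=1$. We consider two settings. In the *basic setting* only (2.1) is assumed, and we put $h=\epsilon/G$. In the *derivative setting*, which is that of [15], $f$ is continuously differentiable and a call also returns linear lower and upper bounds of $f'$. These match $f'$ at $v$ and have slopes in $[-G,G]$. In this setting we put $h=\sqrt{\epsilon/G}$.

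In the derivative setting, let $m^d$ be the slope of the left lower bound of $f'$ on $[u,w]$. Integration shows that $f'(u)+\frac12\min\{0,m^d\}(w-u)$ is a valid slope for a left LLBF of $f$. We use it whenever it exceeds the library's slope. Removable intervals remain removable. Integrating the upper bound of $f'$ shows that the resulting LLBF satisfies $l(w)\ge f(w)-G(w-u)^2$.

In both settings the left LLBF therefore satisfies

$$l\ge\min\{f(u),f(w)\}-\epsilon\ \text{ on }[u,w]\qquad\text{if } w-u\le h. \tag{3.1}$$

For an interval $I$, let $3I$ be the concentric interval of three times its length. Let $\alpha^+(I)$ be the minimum over $I$ of the pointwise maximum of the left and right LLBF's of $3I\cap S$. The enlargement will force $\bar f$ to be small as soon as the lower bounds are good.

**Algorithm 1: Bisection with enlarged intervals**

*Step 1.* Put $\mathcal P=\{S\}$ and compute $\alpha^+(S)$.

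*Step 2.* Select $I\in\mathcal P$ with least $\alpha^+(I)$. If $\alpha^+(I)\ge\bar f-\epsilon$, stop and return the best point found.

*Step 3.* Replace $I$ by its two halves, compute their bounds, and go to Step 2.

**THEOREM 3.1.** *Let $N=N(\epsilon/2)$. In either setting, Algorithm 1 returns an $\epsilon$-global minimizer after at most*

$$2+96N\ln\Bigl(1+\frac1{2Nh}\Bigr)\le 2+\frac{48}{h} \tag{3.2}$$

*calls. It needs to know neither $G$ nor $N$.*

*Proof.* The selected interval has $\alpha^+(I)\le f^*$, so the stopping rule is correct. By (3.1), an interval is split only if $3|I|>h$.

Suppose that $I$ is selected and that $3I$ lies in an $\epsilon/2$-removable interval. Put $\tau=f^*-\epsilon/2$. One of the two LLBF's of $3I$ is at least $\bar f$ at its matching end and at least $\tau$ at the other end. Since $I$ is the middle third of $3I$,

$$\alpha^+(I)-\tau\ge(\bar f-\tau)/3.$$

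Hence $\bar f-\alpha^+(I)\le2(\alpha^+(I)-\tau)\le\epsilon$, and the algorithm stops.

Partition $S$ into at most $N$ removable intervals, of lengths $s_i$. Let $\rho(x)$ be the distance from $x$ to the nearest of their endpoints. We have shown that every split interval containing $x$ has length at least $\max\{h,\rho(x)\}/3\ge(h+\rho(x))/6$. For almost every $x$ these lengths are distinct powers of two. The number of splits is thus

$$\int_0^1\sum_{I\ni x,\ I\text{ split}}\frac{dx}{|I|}\le12\int_0^1\frac{dx}{h+\rho(x)}=24\sum_i\ln\Bigl(1+\frac{s_i}{2h}\Bigr).$$

Each split costs four calls. Concavity of the logarithm gives (3.2). ∎

Counting splits by an integral is the continuous amortization of [7]. Section 5 shows that the order of (3.2) is optimal in both settings.

## 4. A Multivariate Algorithm

Let $n\ge2$, assume that $G$ is known, and put $\delta=\epsilon/(7n)$. The algorithm has a global phase, which builds a cover, and a local phase, which finds a good point in a box.

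In Sections 4.1–4.4, $N$ is a guess for $N(\delta)$. Let $\lambda=2^r$ be the least power of two with $\lambda\ge\max\{2,\log_2N\}$. Let $b\ge2$ be the least power of two with $b^\lambda\ge G/\delta$, and put

$$M=b^\lambda,\qquad \ell=\log_2M,\qquad R=N(2r+1)^n.$$

Then $\lambda\le R$ and $\lambda\le\ell=O(L+\lambda)$.

We work on the grid $\Gamma=\{0,\dots,M-1\}^n$, where $z$ stands for the point of $S$ with coordinates $(z_i+\frac12)/M$. A *grid box* is a nonempty product of integer intervals. Calls for a grid box are made on the convex hull of its points.

### 4.1. BRICKS

We first split an arbitrary box into a few pieces. Some kinds of pieces have many possible scales but are described by few digits. Others need many digits but have few possible scales. Balancing the two will save a logarithm.

A *block* of length $b^e$ is an integer interval $[ab^e,(a+1)b^e)\subset[0,M)$. Let $J\in\{1,2,4,\dots,\lambda/2\}$. A *segment of type $J$* is a union of consecutive blocks of length $b^{sJ}$ inside one block of length $b^{(s+1)J}$, where $0\le s<\lambda/J$. If $J\ge2$, it must also be an initial or final part of that block. A segment that qualifies for several types is given the smallest.

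A *brick* is a product of $n$ segments, and its type is the largest of their types. There are $r$ types. An integer lies in at most $(\lambda/J)b^{2J}$ segments of type $J$. A grid point therefore lies in at most

$$d_J=(2\lambda b^{2J})^n$$

bricks of type $J$. Put $\eta_J=J/\lambda\le1/2$. For a brick $B$, write $\eta_B$ and $d_B$ for the values belonging to its type.

**LEMMA 4.1.** *Every grid box is a union of at most $(2r+1)^n$ bricks.*

*Proof.* It suffices to split an integer interval $[u,v)$ into at most $2r+1$ segments. Let $e\le\lambda-1$ be largest such that $[u,v]$ contains a multiple of $b^e$. Let $c$ and $c'$ be the least and greatest such multiples. Then $[c,c')$ is empty or a segment of type 1, and $c-u$ and $v-c'$ are less than $b^e$.

The binary expansion of $e$, read from its largest term, partitions the digit positions $[0,e)$ into at most $r$ groups of the form $[sJ,(s+1)J)$. Write $v-c'$ in base $b$. Starting from $c'$, advance by the contribution of each group, beginning with the most significant. The step for $[sJ,(s+1)J)$ starts at a multiple of $b^{(s+1)J}$. Its length is a multiple of $b^{sJ}$ and is less than $b^{(s+1)J}$. Each nonzero step is thus a segment. The interval $[u,c)$ is treated symmetrically. ∎

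### 4.2. CHOOSING THE NEXT BOX

The global phase keeps nonnegative weights on bricks that may be removable. A weight function $w$ is *full* if

1. every grid point lies in bricks of total weight at least 1, and
2. the bricks of each type have total weight at most $8R$.

If a box $D$ has a poor lower bound, all bricks containing it can be rejected. We measure this gain by

$$\chi_w(D)=\min\Bigl\{1,\ \frac1{rR}\sum_{B\supset D}\frac{w(B)}{\eta_B}\Bigr\}. \tag{4.1}$$

We seek a box that covers much if its bound is good and rejects much if its bound is poor. The construction follows ideas used for small nets for rectangles [2, 14].

**LEMMA 4.2.** *Let $\nu$ be a finite measure with a density on a real box $E=[u,v]\times[0,M]\times Q$, and let $\mu>0$. There is a finite family of pairs of boxes $(D,D^+)$, with $\nu(D)=\mu$ and $\sum\nu(D^+)\le4\nu(E)$, that has the following property. Every box $B=[u,t]\times I\times Q\subset E$ is covered, up to measure $4\mu$, by those $D^+$ for which $D\subset B$.*

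*Proof.* Move $t$ from $u$ to $v$ and maintain a partition of $[0,M]$ into intervals, initially the trivial one. The *load* of an interval $Y$ is $\nu([u,t]\times Y\times Q)$. When a load reaches $2\mu$, cut the interval into two of load $\mu$. For each new interval $Y$, record

$$D=[u,t]\times Y\times Q,\qquad D^+=[u,t']\times Y\times Q,$$

where $t'$ is the time at which $Y$ is itself cut, or $v$ if it never is.

After the first cut all loads are at least $\mu$, so there are at most $\nu(E)/\mu$ cuts. Each records two pairs with $\nu(D^+)\le2\mu$. This gives the bound on the sum.

Now consider $B$ and the partition at time $t$. If no cut has occurred, then $\nu(B)\le2\mu$. Otherwise every interval $Y\subset I$ of the partition has $D\subset B$ and $[u,t]\times Y\times Q\subset D^+$. At most two other intervals overlap $I$ in positive length, and each has load at most $2\mu$. ∎

**LEMMA 4.3.** *There is $\theta>0$, with $1/\theta=O(r^2R\lambda^{n-2})$, such that the following holds. For every probability distribution $\nu$ on $\Gamma$ and every random full weight function $w$, some grid box $D$ satisfies $\nu(D)\ge\theta$ and $\mathbb E\chi_w(D)\ge\theta$.*

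*Proof.* Replace each grid point $z$ by the cube $z+[0,1]^n$, and spread its mass uniformly over that cube. It suffices to find a real box $D$. Rounding it outward does not decrease its measure and keeps it inside every brick that contained it.

Let $q=2^\kappa$ be the least power of two with $q\ge16(2n+6)rR$. Then $\kappa=O(\lambda)$. Put

$$P=(2\kappa)^{n-2},\qquad \mu=\frac1{qP},\qquad A=\max\{\lambda,\kappa+1\}=O(\lambda).$$

Divide each axis into $q$ intervals whose slabs have measure $1/q$. Regard them as the leaves of a complete binary tree, and call the intervals at its nodes *balanced*. Almost every coordinate value lies in $\kappa+1\le2\kappa$ balanced intervals. A union of consecutive leaves splits into at most $2\kappa$ balanced intervals. It also splits into at most two intervals, each an initial or final part of a balanced interval.

For $J\ge2$, the *frames* of type $J$ are the blocks of length $b^{(s+1)J}$, $0\le s<\lambda/J$. For $J=1$ they are the balanced intervals. Almost every coordinate value lies in at most $A/J$ frames of type $J$.

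For each coordinate $i$, fix a second coordinate $i'\ne i$. Form all boxes $E$ whose $i$th side is a frame of type $J$, whose $i'$th side is $[0,M]$, and whose other $n-2$ sides are balanced. Apply Lemma 4.2 to each of them, sweeping coordinate $i$ in both directions. Let $\mathcal F_J$ collect the resulting pairs for all $i$. Then

$$\sum_{\mathcal F_J}\nu(D^+)\le8nPA/J. \tag{4.2}$$

Let $B$ be a brick of type $J$. Let $B^\circ$ be the part of $B$ covered by those $D^+$ from $\mathcal F_J$ for which $D\subset B$. Choose a coordinate $i$ in which the side of $B$ has type $J$. Trim the sides other than $i$ and $i'$ to unions of leaves, and trim side $i$ too if $J=1$. This loses measure at most $2(n-1)/q$. What remains splits into at most $2P$ boxes of the form treated in Lemma 4.2. Hence

$$\nu(B\setminus B^\circ)\le\frac{2(n-1)}q+8P\mu=\frac{2n+6}{q}. \tag{4.3}$$

Fix a full $w$, and let $k_J(D)$ be the total weight of the bricks of type $J$ containing $D$. At every point of $[0,M]^n$,

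$$\sum_J\sum_{\mathcal F_J}1_{D^+}\min\{1,k_J(D)\}\ \ge\ \min\Bigl\{1,\sum_Bw(B)1_{B^\circ}\Bigr\}\ \ge\ 1-\sum_Bw(B)1_{B\setminus B^\circ}.$$

The total weight is at most $8rR$. By (4.3) and the choice of $q$, the right side has integral at least $1/2$. Since $\eta_JrR\ge1$, we also have $\min\{1,k_J(D)\}\le\eta_JrR\,\chi_w(D)$. Integrating and averaging over $w$ gives

$$\sum_J\sum_{\mathcal F_J}\eta_JrR\,\nu(D^+)\ \mathbb E\chi_w(D)\ge\frac12.$$

By (4.2), the coefficients of $\mathbb E\chi_w(D)$ sum to at most $8nr^2RPA/\lambda$. Some $D$ therefore has $\mathbb E\chi_w(D)\ge\lambda/(16nr^2RPA)$, and it has $\nu(D)=\mu$. Take $\theta$ to be the smaller of these two numbers. ∎

### 4.3. THE GLOBAL PHASE

Suppose that a score $s(D)$ can be evaluated for each grid box $D$. Since $f^*$ is unknown, we work simultaneously with all levels in

$$\mathcal T=\{f(0)-j\delta:\ j=0,\dots,\lceil G/\delta\rceil+1\},$$

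where $f(0)$ is the value at the origin of $S$. Each level $\tau$ has

- brick weights $w_\tau(B)$, initially 0;
- point weights $u_\tau(z)$, initially $2^{2\ell-1}$, with sum $U_\tau$;
- a counter $T_\tau$, initially 0.

Put $\Lambda=\max_J(4/\eta_J)\ln(4\lambda d_J)$. Then $\Lambda=O(r\lambda+\ell)=O(r\ell)$. A level is *open* while $T_\tau\le R\Lambda$ and $U_\tau>0$. The potential of an open level is

$$\Phi_\tau=2\Bigl(\Lambda-\frac{T_\tau}R\Bigr)+\frac1{rR}\sum_B\frac{w_\tau(B)}{\eta_B}+\ln U_\tau. \tag{4.4}$$

The reweighting below adapts the set cover methods of [5, 6], with a different rate for each type.

**Algorithm 2: The global phase**

*Step 1.* While some open level $\tau$ and some grid point $z$ satisfy $\sum_{B\ni z}w_\tau(B)<1$, increase $T_\tau$ by one and update every brick by

$$w_\tau(B)\leftarrow\Bigl(1-\frac{\eta_B}{4R}\Bigr)\Bigl[w_\tau(B)+\eta_B1_B(z)\Bigl(w_\tau(B)+\frac1{d_B}\Bigr)\Bigr]. \tag{4.5}$$

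If no level remains open, stop.

*Step 2.* Give the open levels probabilities proportional to $e^{\Phi_\tau}$, and let $t$ be a median. Let $\nu$ be the mean of $u_\tau/U_\tau$ conditional on $\tau\le t$. Let $w$ be $w_\tau$ for a random level conditional on $\tau\ge t$.

*Step 3.* Choose a grid box $D$ maximizing $\min\{\nu(D),\mathbb E\chi_w(D)\}$, and evaluate $s(D)$.

*Step 4.* For each open $\tau>s(D)$, set $w_\tau(B)=0$ for all bricks $B\supset D$. For each open $\tau\le s(D)$, halve $u_\tau$ on $D$, and replace values below 1 by 0. Go to Step 1.

All ties are broken by a fixed rule. Call a level $\tau$ *feasible* if $\Gamma$ is covered by at most $N$ grid boxes all of whose grid sub-boxes have score at least $\tau$.

**LEMMA 4.4.** *Algorithm 2 stops after $O(N\ell\lambda^{n-2}r^{n+3})$ score evaluations. For every feasible $\tau\in\mathcal T$ and every $z\in\Gamma$, at least $2\ell$ of these evaluations satisfy $z\in D$ and $s(D)\ge\tau$.*

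*Proof.* We first bound the number of evaluations and then prove the covering property.

1. *Number of evaluations.* The bracket in (4.5) adds at most $2\eta_J$ to the total weight of type $J$. Since $(1-\eta_J/(4R))(8R+2\eta_J)\le8R$, that total never exceeds $8R$. All open levels thus have full weight functions in Step 2.

   An update (4.5) lowers the first term of (4.4) by $2/R$ and raises the second by at most $2/R$. So no step increases
   $$Z=\sum_{\tau\text{ open}}e^{\Phi_\tau}.$$
   Initially $\ln Z=O(r\ell)$. While a level is open, all terms of (4.4) are nonnegative, so $Z\ge1$.

   By Lemma 4.3, the box in Step 3 has $\nu(D)\ge\theta$ and $\mathbb E\chi_w(D)\ge\theta$. If $s(D)\ge t$, each term of $Z$ with $\tau\le t$ loses at least the fraction $u_\tau(D)/(2U_\tau)$. If $s(D)<t$, each term with $\tau\ge t$ loses at least the fraction $1-e^{-\chi}\ge\chi/2$, where $\chi=\chi_{w_\tau}(D)$. In either case these terms make up at least half of $Z$. Hence $Z$ loses at least the fraction $\theta/4$, and there are $O(r\ell/\theta)$ evaluations. This is the stated bound.

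2. *Covering property.* Let $\tau$ be feasible. By Lemma 4.1, $\Gamma$ is covered by at most $R$ bricks whose weights at level $\tau$ are never reset in Step 4. After $T\ge1$ updates at this level, one of these bricks has contained the chosen point $c\ge T/R$ times. With its parameters $\eta$ and $d$, its weight is at least
   $$\frac\eta d(1+\eta)^{c-1}\Bigl(1-\frac\eta{4R}\Bigr)^T\ge\frac{\eta}{2d}\exp\Bigl(\frac{\eta T}{4R}\Bigr).$$
   Here we used $1+x\ge e^{3x/4}$ and $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

   A weight increases only when it is below 1, so it never exceeds 2. Therefore $T\le(4R/\eta)\ln(4d/\eta)\le R\Lambda$. The level can thus close only through $U_\tau=0$, which requires $2\ell$ halvings at every grid point. ∎

### 4.4. THE LOCAL PHASE

A cover gives a lower bound but not a good point. To find one we use the facts that an LLBF is affine and matches $f$ at a vertex.

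Start from a grid box $D_0=D$. Given $D_j$, compute $\alpha(D_j)$, and let $l$ be an LLBF attaining it, with matching vertex $v$. Let $a_i\ge0$ be the decrease of $l$ along the $i$th edge from $v$, taken as 0 if $l$ does not decrease. Then

$$f(v)-\alpha(D_j)=\sum_i a_i.$$

If this sum is zero, stop. Otherwise choose $i$ with largest $a_i$. Let $D_{j+1}$ consist of the grid points of $D_j$ that lie strictly beyond the midpoint of side $i$, as seen from $v$. Finally put $\gamma(D)=\min_j\alpha(D_j)$.

**LEMMA 4.5.** *The local phase uses at most $2^n(n\ell+1)$ calls. Afterwards, for every $\tau\le\gamma(D)$ and every grid point $z\in D$,*

$$\bar f-\tau\le2n\,(f(z)-\tau). \tag{4.6}$$

*Proof.* Each step at least halves the number of grid points, which gives the count. Let $D_j$ be the last box containing $z$. Either $\sum_ka_k=0$, or $z$ is at most halfway along the chosen side $i$. In both cases

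$$f(z)\ge l(z)\ge\alpha(D_j)+\frac{f(v)-\alpha(D_j)}{2n}.$$

Since $\alpha(D_j)\ge\tau$ and $f(v)\ge\bar f$, this implies (4.6). ∎

### 4.5. CONVERGENCE

**Algorithm 3: The complete algorithm**

For $N=1,2,4,\dots$ perform the following stage.

*Step 1.* Run Algorithm 2 in one of two versions.

- *Deterministic version.* Use the score $s=\gamma$.
- *Randomized version.* Use the score $s=\alpha$. After each evaluation, independently with probability $1/\ell$, run the local phase on the evaluated box. Use it only to update $\bar f$.

*Step 2.* Put $\underline f=\min_{z\in\Gamma}\max\{s(D):D\ni z\text{ evaluated in this stage}\}-\delta$, where an empty maximum is $-\infty$. If $\bar f-\underline f\le\epsilon$, stop and return the best point found.

**THEOREM 4.1.** (*Convergence relative to the smallest cover*). *Let $n\ge2$ be fixed, and let the input satisfy (2.1) with $G$ known. Put $N_*=N(\epsilon/(7n))$ and*

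$$C_*=N_*\,L\,(\log N_*)^{n-2}(\log\log N_*)^{n+3},$$

*with each logarithm read as at least 1. Both versions of Algorithm 3 are reliable. Moreover:*

*(a) For every library, the deterministic version stops after $O(LC_*)$ calls.*

*(b) For every isotone library, the randomized version stops after $O(C_*)$ calls in expectation.*

*Proof.* Each score is a lower bound for $f$ on its box. Every point of $S$ is within $1/(2M)$ of a grid point in the maximum norm. So (2.2) gives $\underline f\le f^*$, which proves reliability.

By (2.2), there is $\tau\in\mathcal T$ with $f^*-2\delta<\tau\le f^*-\delta$. Consider a stage with $N\ge N_*$. Intersecting a smallest removable cover with the grid shows that $\tau$ is feasible for either score. Lemma 4.4 gives $\underline f\ge\tau-\delta$.

Let $z^*$ be a grid point with $f(z^*)\le f^*+\delta$. Suppose that the local phase is run on some $D\ni z^*$ with $\gamma(D)\ge\tau$. Then (4.6) gives $\bar f\le\tau+6n\delta$. Hence $\bar f-\underline f\le(6n+1)\delta\le\epsilon$, and the algorithm stops.

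In the deterministic version, Lemma 4.4 guarantees this event. In the randomized version, the sequence of evaluated boxes does not depend on the random choices. At least $2\ell$ of its members contain $z^*$ and have $\alpha(D)\ge\tau$. For an isotone library they also have $\gamma(D)\ge\tau$, by Lemma 2.1. The stage thus fails to stop with probability at most $(1-1/\ell)^{2\ell}\le e^{-2}$.

By Lemma 4.4, the stage $N=2^j$ makes

$$O\bigl(2^j(L+j)(j+1)^{n-2}\log^{n+3}(j+2)\bigr) \tag{4.7}$$

score evaluations. Let $j_0=\lceil\log_2N_*\rceil$, which is $O(L)$ by (2.3). The sum of (4.7) over $j\le j_0$ is $O(C_*)$. In the deterministic version each evaluation costs $O(L)$ calls, which proves (a).

In the randomized version each evaluation costs $O(1)$ calls in expectation, including the local phase. Stage $j_0+i$ is reached with probability at most $e^{-2i}$. Its expected cost is at most $C_*2^i$ times a polynomial in $i$. Since $2e^{-2}<1$, the sum is $O(C_*)$, which proves (b). ∎

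## 5. Lower Bounds

All hard inputs have the same form. Let $\mathcal G$ be a family of boxes that is closed under taking sub-boxes. Take $f\equiv0$ and

$$l_{B,\sigma}(x)=\begin{cases}0,&B\in\mathcal G,\\ -(G/n)\|x-v\|_1,&B\notin\mathcal G,\end{cases}\qquad x\in B. \tag{5.1}$$

This library satisfies (2.1) and is isotone, and every box in $\mathcal G$ is $0$-removable. In the derivative setting, the bounds of $f'$ are $0$ in the first case and $\pm G|x-v|$ in the second.

Divide $S$ into $M^n$ equal cubes, called *cells*, where now $M$ is any positive integer with

$$M\le\frac{G}{4n\epsilon},\qquad\text{or, in the derivative setting,}\qquad M\le\frac1{2\pi}\sqrt{\frac G\epsilon}. \tag{5.2}$$

A call *touches* a cell if its matching vertex lies in the interior of the cell, or if its box belongs to $\mathcal G$ and meets that interior.

**LEMMA 5.1.** *When a reliable algorithm stops on the input (5.1), every cell has been touched or contains the returned point in its interior.*

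*Proof.* Suppose that a cell with center $p$ has neither property. Put

$$g(x)=-\max\{0,\ 2\epsilon-(G/n)\|x-p\|_\infty\}.$$

By (5.2), $g$ vanishes outside the interior of the cell. Give $g$ the LLBF $0$ on boxes of $\mathcal G$ that miss this interior, and $g(v)-(G/n)\|x-v\|_1$ on all other boxes. This is a valid input, and it gives the same answers to all calls made. The algorithm therefore returns a point where $g=0$, although $\min g=-2\epsilon$. This is a contradiction.

In the derivative setting take $g(x)=-2\epsilon\sin^2(\pi Mx)$ on the cell and $0$ elsewhere. By (5.2), both $g$ and $g'$ are $G$-Lipschitz. Use $0$ and $g'(v)\pm G|x-v|$, respectively, as the bounds of $g'$. The same argument applies. ∎

**THEOREM 5.1.** *Let $n\ge1$, let $M$ satisfy (5.2), and let $1\le k<M$. For every reliable algorithm there is an isotone input with $N(0)\le k+1$ on which the expected number of calls is at least*

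$$\frac16\Bigl(k\log_2\frac{M-1}k-2\Bigr).$$

*For $n=1$ this also holds in the derivative setting.*

*Proof.* Choose $k$ breakpoints from $\{1/M,\dots,(M-1)/M\}$. Let $\mathcal G$ consist of the boxes whose first side has no breakpoint in its interior. Then $N(0)\le k+1$.

Fix the random choices of the algorithm. Each answer is determined by one bit, so there are at most $2^T$ different runs that stop within $T$ calls.

For a breakpoint $c$, apply Lemma 5.1 to a cell with first side $[c,c+1/M]$. It shows that $[c,c+1/M)$ contains an endpoint of the first side of a requested box, or the first coordinate of the returned point. Each run thus confines the breakpoints to at most $2T+1$ values. Hence at most $2^{3T+1}$ choices of breakpoints lead to a stop within $T$ calls.

At least half of the choices therefore need more than $\frac13\bigl(\log_2\binom{M-1}k-2\bigr)$ calls. Average over the random choices and use $\binom{M-1}k\ge((M-1)/k)^k$. ∎

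For $n=1$, the largest $M$ allowed by (5.2) has order $1/h$. Taking $k=N-1$ shows that the first bound in (3.2) is optimal up to a constant factor for all $2\le N\le M/16$.

For $n\ge3$ we hide the shapes of the removable boxes. We use points and boxes with many incidences in which two boxes share at most one point. Such configurations are due to Chazelle [9]; see also [4, 8]. We include a construction and repeat it periodically, which makes the rest of the domain cheap to cover.

**THEOREM 5.2.** *Let $n\ge3$ and let $G/\epsilon$ be sufficiently large. For every reliable algorithm there is an isotone input with $N(0)<\infty$ on which the expected number of calls is*

$$\Omega\bigl(N(0)\,L^{n-1}/(\log L)^{n+1}\bigr).$$

*Proof.* We construct a random input, bound its smallest cover, and then bound the number of calls.

1. *The configuration.* Let $k\ge2$ and $K=k^{n-1}$. By Bertrand's postulate there are primes $K\le p_1<\dots<p_{n-1}\le2^{n-1}K$. Put
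   $$m=K(p_1\cdots p_{n-1})^k,\qquad M=m^n.$$
   Since $\log M=O(k\log k)$, we can satisfy (5.2) with $k$ of order $L/\log L$.

   For an integer $0\le t<m$, let $y_i(t)$ be obtained by reversing the $k$ base-$p_i$ digits of $t\bmod p_i^k$. Put $y(t)=(y_1(t),\dots,y_{n-1}(t),t)$.

   There are $K$ numbers $d=\prod_ip_i^{j_i}$ with $1\le j_i\le k$. For each, partition $\{0,\dots,m-1\}$ into progressions of $K$ terms by intersecting the residue classes modulo $d$ with the intervals $[aKd,(a+1)Kd)$. Fixing $t$ modulo $p_i^{j_i}$ is the same as fixing the leading $j_i$ digits of $y_i(t)$. Each progression is therefore the set of all $t$ for which $y(t)$ lies in a certain integer box in $\{0,\dots,m-1\}^n$.

   Two distinct progressions share at most one term. If they have the same difference, they are disjoint. If their differences are $d<d'$, two common terms would be at distance at least $\operatorname{lcm}(d,d')\ge Kd$. This exceeds the span of the first progression.

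   Repeat the points and boxes with period $m$ in every coordinate of the array of $M^n$ cells. Call the cells at the points *marked*, and call the unions of cells given by the boxes *candidates*. There are $V=mM^{n-1}$ marked cells. Each lies in $K$ candidates and each candidate contains $K$ of them, so there are $V$ candidates. Two candidates share at most one marked cell.

   Select each candidate independently with probability $p=(\ln K)/K$. Let $\mathcal G$ consist of the sub-boxes of selected candidates, together with all boxes that meet the interior of at most one marked cell.

2. *The smallest cover.* Let an unmarked cell have index $(y_1,\dots,y_{n-1},t)$ modulo $m$. Then $y_i\ne y_i(t)$ for some $i<n$. Choose $i'\in\{1,2\}$ with $i'\ne i$. Since $n\ge3$, the full row of cells through this cell in direction $i'$ keeps both $y_i$ and $t$ fixed. It contains no marked cell and so belongs to $\mathcal G$.

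   The unmarked cells are thus covered by at most $2M^{n-1}\le V/K$ rows. Add the selected candidates and, one at a time, the marked cells they miss. This gives
   $$\mathbb E N(0)\le V/K+pV+(1-p)^KV\le(2+\ln K)V/K. \tag{5.3}$$

3. *The number of calls.* Let $T$ be this number. We may assume that $\mathbb ET$ is finite. A call *probes* a candidate if its box lies in the candidate and meets the interiors of at least two marked cells. A call probes at most one candidate, and its answer depends only on whether that candidate is selected. The answers to all other calls do not depend on the selection.

   Given the past, a first probe of a candidate therefore finds it selected with probability $p$. The expected number of selected candidates that are probed is at most $p\,\mathbb ET$. Each contains $K$ marked cells. A call that does not probe a selected candidate touches at most one marked cell. Lemma 5.1 now gives
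   $$V-1\le(1+pK)\,\mathbb ET=(1+\ln K)\,\mathbb ET. \tag{5.4}$$

By (5.3) and (5.4), for some selection the expected number of calls is $\Omega(N(0)K/\log^2K)$. Substituting $K=k^{n-1}$ finishes the proof. ∎

Let $\mathcal R_n$ be the infimum, over reliable randomized algorithms, of the supremum over isotone inputs of

$$\frac{\text{expected number of calls}}{N(\epsilon/(7n))}.$$

**COROLLARY 5.1.** *As $G/\epsilon\to\infty$, $\mathcal R_1$ has order $L$. For fixed $n\ge2$ there are $c_n,C_n>0$ such that, for sufficiently large $G/\epsilon$,*

$$c_n\frac{L^{n-1}}{(\log L)^{n+1}}\le\mathcal R_n\le C_nL^{n-1}(\log L)^{n+3}.$$

*Proof.* The function $N(\cdot)$ is nonincreasing, and $\log N(\epsilon/(7n))=O(L)$ by (2.3). The upper bounds follow from Theorems 3.1 and 4.1(b). The lower bounds follow from Theorem 5.1 with $k=1$ if $n\le2$, and from Theorem 5.2 if $n\ge3$. ∎

## 6. Discussion

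Under the hypotheses of [15, Theorem 4.1], Algorithm 1 replaces finite convergence by a bound of optimal order. Theorem 4.1 above needs no derivatives and applies in every fixed dimension $n\ge2$. For isotone libraries its worst-case ratio to the smallest box cover is optimal up to powers of $\log L$.

For $n=2$, box covers already cannot be replaced by arbitrary upper envelopes of LLBF's. Let $s=G/2\ge2\epsilon$, let $p\in S$ satisfy $p_1+p_2=1$, and take

$$f(x)=\max\bigl\{s|x_1+x_2-1|,\ \min\{2\epsilon,\ s\|x-p\|_1\}\bigr\}$$

with the isotone LLBF's $f(v)-s\|x-v\|_1$. The two LLBF's of $S$ matched at $(0,0)$ and $(1,1)$ together prove $f\ge0=f^*$. However, an answer depends on $p$ only if $v$ lies in the $\ell_1$-ball of radius $2\epsilon/s$ about $p$, and this ball contains all $\epsilon$-global minimizers. There are $\Omega(G/\epsilon)$ disjoint choices for the ball, so finding such a point takes $\Omega(G/\epsilon)$ calls on average.

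The results count calls only, and they compare with a cover at a tolerance smaller by a constant factor. Algorithm 1 needs just a priority queue. Algorithm 3 stores a weight for every brick and level and is not practical as written; we report no numerical tests. It remains open whether the extra factor $L$ in Theorem 4.1(a) is necessary, and what the correct power of $\log L$ in Corollary 5.1 is.

## References

1. M. Abo Khamis, H. Q. Ngo, C. Ré and A. Rudra, Joins via Geometric Resolutions: Worst-case and Beyond, arXiv:1404.0703.
2. B. Aronov, E. Ezra and M. Sharir, Small-size ε-Nets for Axis-parallel Rectangles and Boxes, *SIAM J. Comput.* **39**, 2010.
3. F. Bachoc, T. Cesari and S. Gerchinovitz, Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates, arXiv:2102.01977.
4. A. Basit, A. Chernikov, S. Starchenko, T. Tao and C.-M. Tran, Zarankiewicz's Problem for Semilinear Hypergraphs, arXiv:2009.02922.
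5. H. Brönnimann and M. T. Goodrich, Almost Optimal Set Covers in Finite VC-Dimension, *Discrete Comput. Geom.* **14**, 1995.
6. N. Buchbinder and J. Naor, Online Primal-Dual Algorithms for Covering and Packing, *Math. Oper. Res.* **34**, 2009.
7. M. Burr, F. Krahmer and C. Yap, Continuous Amortization: A Non-probabilistic Adaptive Analysis Technique, ECCC Report TR09-136, 2009.
8. T. M. Chan and S. Har-Peled, On the Number of Incidences When Avoiding an Induced Biclique in Geometric Settings, arXiv:2112.14829.
9. B. Chazelle, Lower Bounds for Orthogonal Range Searching: I. The Reporting Case, *J. ACM* **37**, 1990.
10. E. D. Demaine, A. López-Ortiz and J. I. Munro, Adaptive Set Intersections, Unions, and Differences, *Proc. SODA*, 2000.
11. K. Du and R. B. Kearfott, The Cluster Problem in Multivariate Global Optimization, *J. Global Optim.* **5**, 1994.
12. N. Dym, Quasi Branch and Bound for Smooth Global Optimization, arXiv:2005.13728.
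13. P. Hansen, B. Jaumard and S.-H. Lu, On the Number of Iterations of Piyavskii's Global Optimization Algorithm, *Math. Oper. Res.* **16**, 1991.
14. N. H. Mustafa and S. Ray, ε-Mnets: Hitting Geometric Set Systems with Subsets, *Discrete Comput. Geom.* **57**, 2017.
15. X. Wang and T.-S. Chang, An Improved Univariate Global Optimization Algorithm with Improved Linear Lower Bounding Functions, *J. Global Optim.* **8**, 1996, pp. 393–411.
16. X. Wang and T.-S. Chang, A Multivariate Global Optimization Using Linear Bounding Functions, *J. Global Optim.* **12**, 1998.
17. A. Wechsung, S. D. Schaber and P. I. Barton, The Cluster Problem Revisited, *J. Global Optim.* **58**, 2014.
18. R. Zhao, The Instance-Dependent Price of Certified Lipschitz Optimization, arXiv:2612.00986.
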